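# Model Building Removes the Largest Curvature from the Complexity of Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globalization strategy of Öztoprak and Birbil corrects a rejected trial step in direction as well as in length. We ask whether the change of direction provably pays, and we show that it does in narrow valleys. Suppose that the curvature of a possibly nonconvex function is bounded by $\ell$, apart from one stiff eigenvalue $\Lambda$ whose size and direction may vary. The corrected step then holds the iterates on the wall of the valley and moves them along it with a step length that does not depend on $\Lambda$. With a restart after each failed correction, the strategy finds an approximate stationary point from any starting point, and $\Lambda$ enters the evaluation count only through an additive logarithm. The bound matches that of a method preconditioned with the leading Hessian eigenvector, although no second derivative is used or needs to exist. We also prove that the unmodified strategy can beat Armijo backtracking by a factor of order $\Lambda/\ell$, and that it can lose this advantage at special starting points.

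**Keywords:** globalization strategy; unconstrained optimization; evaluation complexity

## 1. Introduction.

A globalization strategy decides what to do with a trial step that fails. A line search shortens the step. Öztoprak and Birbil (2017) instead use the gradient at the rejected point to build a model, whose minimizer is both shorter and turned. They give a convergence result and report savings in function evaluations. Their analysis, however, uses only that the steps stay gradient related, so it cannot show any benefit from turning.

In this paper we identify such a benefit for the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is differentiable and $\Delta:=f(x_0)-\inf f<\infty$. We assume that the curvature of $f$ consists of one stiff eigenvalue $\Lambda$ and a remainder of size $\ell$, and that the stiff part varies at rate $M$. Our main observation is that the corrected step does not return to the floor of the resulting valley. It stays on the wall, where the gradient itself points almost exactly along the stiff direction. The position of the iterate thus stores the information that a preconditioner would hold. We show that a restarted form of the strategy obtains $\|\nabla f\|\le\varepsilon$ with

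$$O\!\left(\frac{\ell\Delta}{\varepsilon^2}+\frac{\sqrt M\,\Delta}{\varepsilon^{3/2}}+\log\Big(2+\frac{\Lambda}{\ell+\sqrt{M\varepsilon}}\Big)\right)$$

function and gradient evaluations, where $\Lambda$ is measured at $x_0$. The method is monotone and carries only a step length from one iteration to the next.

The strategy was taken up by Birbil, Martin, Onay and Öztoprak (2021), whose stochastic method SMB applies one correction per iteration. They observe that SMB tolerates large step lengths and call for a theoretical study. Their guarantee concerns a modified method and needs step lengths below a multiple of $1/L$, where $L$ is the Lipschitz constant of the gradient. In our setting, $L$ is of order $\Lambda$.

Removing large eigenvalues from complexity bounds has a literature of its own. The closest result is Theorem 4.2 of Doikov, Stich and Jaggi (2024). With one eigenvalue removed, it has the same two leading terms as our bound. It also covers several distinct stiff eigenvalues, which we do not. However, it needs a Lipschitz Hessian and a supplied approximation of the leading eigenpairs at every iterate. We need neither, and for $M=0$ our stiff eigenvalue may have any multiplicity. Kelner et al. (2021) interleave long and short steps for sums of non-interacting strongly convex functions. Jiang et al. (2024) use Krylov subspaces for convex functions. Under a Lipschitz Hessian, better powers of $\varepsilon$ than $\varepsilon^{-2}$ are available, through acceleration (Li and Lin, 2023; He and Jiang, 2026), eigenvector extraction (Liu et al., 2023) or approximate Hessians (Adil et al., 2025). Those results do not apply to our larger class, on which our leading term is optimal.

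Two other lines of work are related in spirit. Rational Runge–Kutta methods obtain unusual stability from inner products of two explicit stages (Wambecq, 1978; Hairer, 1980). Normalized gradient descent also travels along a valley while staying off its floor (Arora, Li and Panigrahi, 2022).

Section 2 analyzes the corrected step and proves the complexity bounds. Section 3 compares the original strategy with a line search. Section 4 removes the need to know any problem constant, and Section 5 concludes.

## 2. Model Building in a Stiff Valley.

We start by recalling the strategy. Let $x$ be the current iterate, $g:=\nabla f(x)\neq0$ and $u:=g/\|g\|$. A trial step $s^t$ is *acceptable* if

$$f(x+s^t)-f(x)\le \tfrac1{10}\,g^\top s^t.\tag{2}$$

With $y^t:=\nabla f(x+s^t)-g$, the next trial step is

$$s^{t+1}=-\|s^t\|^2\big(2\sigma I+s^t(y^t)^\top+y^t(s^t)^\top\big)^{-1}g,\qquad 2\sigma=\|s^t\|\big(\|y^t\|+2\|g\|\big)-(y^t)^\top s^t.\tag{3}$$

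We have fixed the two parameters of Öztoprak and Birbil at the values $\rho=1/10$ and $\eta=1/2$ of their parallel experiments. The *original strategy* starts from $s^0=-2\gamma g$, for a fixed $\gamma>0$, and repeats (3) until (2) holds.

Let $y^t\ne0$, and let hats denote unit vectors. The matrix in (3) has the orthogonal eigenvectors $\hat s^t-\hat y^t$ and $\hat s^t+\hat y^t$, with eigenvalues $2\|s^t\|\|g\|$ and $2\|s^t\|(\|g\|+\|y^t\|)$. Let $\Pi_\mp$ be the projectors onto the spans of $\hat s^t\mp\hat y^t$. Whenever $g$ lies in the span of $s^t$ and $y^t$, we obtain

$$s^{t+1}=-\frac{\|s^t\|}{2}\Big(\Pi_-u+\frac{\|g\|}{\|g\|+\|y^t\|}\,\Pi_+u\Big).\tag{4}$$

For the first correction, this gives

$$s^1=-\gamma\|g\|\,w,\qquad w:=\frac{(1+\|v\|)u-v}{1+2\|v\|},\qquad v:=-\frac{y^0}{2\|g\|},\tag{5}$$

which also holds when $y^0=0$. We further define

$$\omega:=\sqrt{u^\top w},\qquad \delta:=\|g\|\,\omega,\qquad \tilde x:=x-\frac{\gamma g}{1+\|v\|}.$$

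Note that $w=(u+\psi)/2$, where $\psi:=(u-2v)/(1+2\|v\|)$ has norm at most one. Hence $u^\top w-\|w\|^2=(1-\|\psi\|^2)/4\ge0$, and

$$-g^\top s^1=\gamma\delta^2,\qquad \|w\|\le\omega\le1,\qquad \omega^2\ge\frac1{1+2\|v\|}.\tag{6}$$

In particular, if $s^0$ or $s^1$ is acceptable, then it decreases $f$ by at least $\gamma\delta^2/10$.

Next, we describe the objective functions. Let $\mathcal L:=\{x: f(x)\le f(x_0)\}$.

**Assumption A.** There are $\ell,M\ge0$ with the following property. For each $x\in\mathcal L$ there is a matrix $A_x=\Lambda_xP_x$, with $\Lambda_x\ge0$ and $P_x$ a nonzero orthogonal projector, such that for every $r>0$ the map $x'\mapsto\nabla f(x')-A_xx'$ is $(\ell+Mr)$-Lipschitz on the ball of radius $r$ around $x$. If $M>0$, then $P_x$ has rank one.

No upper bound on $\Lambda_x$ is assumed. Here are three examples.

1. Let $f(x)=h(x)+\frac\Lambda2\|Px\|^2$, where $\nabla h$ is $\ell$-Lipschitz and $P$ is a projector of any rank. Then $M=0$.
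2. Let the Hessian be $M$-Lipschitz, and let all its eigenvalues except the largest lie in $[-\ell,\ell]$ on $\mathcal L$.
3. Let $f=h+\frac K2F^2$ with $K\ge1$ and $F(x_0)=0$. Suppose that $h\ge0$ has a Lipschitz gradient and that $F:\mathbb R^n\to\mathbb R$ has bounded first and second derivatives. This is a curved valley. Taking $A_x=K\nabla F(x)\nabla F(x)^\top$ gives $\ell=O(\sqrt K)$ and $M=O(K)$, since $K|F|=O(\sqrt K)$ on $\mathcal L$.

For $x,x'\in\mathcal L$ and any $s$, the assumption gives

$$\|\nabla f(x+s)-g-A_xs\|\le(\ell+M\|s\|)\|s\|,\tag{7}$$

$$\big|f(x+s)-f(x)-g^\top s-\tfrac12s^\top A_xs\big|\le\tfrac12(\ell+M\|s\|)\|s\|^2,\tag{8}$$

$$\|A_x-A_{x'}\|\le2\ell+M\|x-x'\|.\tag{9}$$

For (9), compare the two Lipschitz bounds on a small ball around $x'$.

Algorithm 1 gives the restarted strategy. It corrects a gradient step at most once, and it halves $\gamma$ if the correction fails. The *cap* in Step 3 adapts the gradient regularization rule of Mishchenko (2023) and Doikov and Nesterov (2024), with $\delta$ in place of $\|g\|$.

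> **Algorithm 1: Restarted Model Building**
>
> **Input:** $x_0$; $\bar\gamma>0$; $\varepsilon>0$; $k=j=0$.
>
> 1. If $g_k:=\nabla f(x_k)=0$, return $x_k$.
> 2. Set $\gamma=2^{-j}\bar\gamma$ and $s^0=-2\gamma g_k$. Compute $s^1$, $\delta$ and $\tilde x$.
> 3. If $\delta>4^j\varepsilon$, set $j=j+1$ and go to Step 2.
> 4. If $s^0$ is acceptable, set $s_k=s^0$. Otherwise, if $s^1$ is acceptable, set $s_k=s^1$. Otherwise, set $j=j+1$ and go to Step 2.
> 5. Set $x_{k+1}=x_k+s_k$. If $\delta\le\varepsilon$, return $\tilde x$.
> 6. Set $j=j-1$ and $k=k+1$, and go to Step 1.

We call each pass through Step 2 an *attempt*. An attempt evaluates $f$ and $\nabla f$ at no more than two new points. A step accepted with $j=0$ ends the run, so $j$ never becomes negative.

### 2.1 Ideal Objective Function.

Before treating the general case, we study one correction when the errors in (7) and (8) vanish. Fix $x$ and $\gamma$, and write $P=P_x$. Let $\theta$ be the angle between $g$ and the range of $P$, and set

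$$c:=\cos\theta,\qquad Z:=\gamma\Lambda_x,\qquad \tau:=Zc,\qquad q:=Zc^2,\qquad d:=Z(1-c).$$

When necessary, we write $Z(x,\gamma)$ and $d(x,\gamma)$. We call $d$ the *misalignment*. For large $Z$, a bounded misalignment means that $x$ is high enough on the wall for $\theta$ to be $O(Z^{-1/2})$.

Let $a$ be a unit vector in the range of $P$ with $Pu=ca$. The ideal value of $v$ is $\bar v:=\gamma A_xu=\tau a$, and bars denote the quantities computed from $\bar v$. Using $\tau(1-c)=cd$, we get

$$\bar\omega^2=\frac{1+cd}{1+2\tau},\qquad P\bar w=\frac{c(1-d)}{1+2\tau}\,a.\tag{10}$$

Thus $\bar\omega^2$ is the mean of $1$ and $(1-c)/2$ with weights $1$ and $2\tau$. In particular, $\bar\omega$ is nonincreasing in $\gamma$.

The ideal step changes $f$ by $-\gamma\bar\delta^2(1-\bar r)$, where $\bar r:=Z\|P\bar w\|^2/(2\bar\omega^2)$. It leaves $(I-P)g$ unchanged and multiplies $Pg$ by

$$p:=1+\frac{Z(d-1)}{1+2\tau}=\frac{(1-d+d^2)+\tau(1+d)}{1+2\tau}>0.\tag{11}$$

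To express the new misalignment, define

$$\Phi(t):=\big(1-(1+t^2)^{-1/2}\big)^{1/2}=\sqrt2\,\sin\big(\tfrac12\arctan t\big),\qquad t\ge0.$$

This function is increasing and concave, with $\Phi(0)=0$ and $\Phi'\le1/\sqrt2$. For $c>0$ we have $d=Z\Phi(\tan\theta)^2$, and the new misalignment is $\bar d:=Z\Phi(p^{-1}\tan\theta)^2$.

As $Z\to\infty$ with $d$ fixed, $\bar d$ tends to $4d/(1+d)^2$. In this limit $d^{-1/2}$ follows Heron's iteration for $\sqrt1$. At the fixed point $d=1$, the step is parallel to the floor of the valley. Lemma 1 gives the bounds that we need for every $Z$. Its proof is in Appendix A.

**Lemma 1.** *If $d\le6$, then $\bar r\le25/28$. If $q\ge3/4$, then $\bar d\le3/2$.*

The gap between $3/2$ and $6$ is what will allow us to double $\gamma$ after each iteration.

### 2.2 General Objective Function.

We now restore the errors. By (7),

$$v=\bar v+e,\qquad \|e\|\le E:=\gamma\ell+2M\gamma^2\|g\|.$$

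The gradient is large on the wall, so $E$ need not be small. We shall see that it is enough to control the same expression with $\delta$ in place of $\|g\|$.

Let $\kappa\in(0,1/8]$ be an absolute constant, small enough for the finitely many requirements in the proofs of Lemmas 2–4. In these lemmas, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$. We call $(x,\gamma)$ *admissible* if $x\in\mathcal L$, $g\ne0$ and

$$\gamma\ell+M\gamma^2\min\{\delta,\bar\delta\}\le\kappa.$$

The next lemma shows that the computed step is close to the ideal one, and closer still in the stiff direction. It also shows that $\delta$ measures stationarity. Its proof is in Appendix A.

**Lemma 2.** *If $(x,\gamma)$ is admissible, then*

$$\omega=(1+O(\kappa))\,\bar\omega,\qquad \|P(w-\bar w)\|=O\Big(\frac{\kappa}{1+2\tau}\Big),\qquad E=O\big(\kappa(1+q)\big),\qquad \|\nabla f(\tilde x)\|\le3\delta.$$

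We take $\kappa$ so small that $\delta$ and $\bar\delta$ differ by a factor of at most $\sqrt2$. Since $\|s^1\|\le\gamma\delta$ by (6), it follows that

$$\gamma(\ell+M\|s^1\|)\le2\kappa.\tag{12}$$

We can now tell which trial steps are acceptable.

**Lemma 3.** *Let $(x,\gamma)$ be admissible. Then $s^0$ is acceptable if $q\le0.8$, and it is not acceptable if $q\ge1$. The step $s^1$ is acceptable if $d\le6$.*

*Proof.* By (8), $f(x+s^0)-f(x)$ differs from $2\gamma\|g\|^2(q-1)$ by at most $2\gamma\|g\|^2E$. Condition (2) asks for a value of at most $-0.2\gamma\|g\|^2$. The first two claims follow from $E=O(\kappa(1+q))$.

If $d\le6$, then $Z=\tau+d\le6(1+2\tau)$. Lemma 2 and (10) give $\sqrt Z\,\|P(w-\bar w)\|=O(\kappa\bar\omega)$. Using (8), (12) and Lemma 1, we obtain

$$f(x+s^1)-f(x)\le\gamma\delta^2\Big(-1+\frac{Z\|Pw\|^2}{2\omega^2}+\kappa\Big)\le\gamma\delta^2\Big(-\frac3{28}+O(\kappa)\Big).$$

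Since $3/28>1/10$, the step is acceptable. ∎

The last lemma shows that the steps put the iterate on the wall. Its proof is also in Appendix A.

**Lemma 4.** *Let $(x,\gamma)$ be admissible. Let $x^+\in\mathcal L$ be either $x+s^1$, or $x+s^0$ with $q\le1$. Then $|Z(x^+,\gamma)-Z|\le0.1$. Moreover, $\nabla f(x^+)\ne0$ and $d(x^+,\gamma)\le1.6$ in each of the following cases:*

*(i) $x^+=x+s^1$ and $q\ge0.8$;*

*(ii) $x^+=x+s^0$, $Z\ge3$ and $0.4\le q\le1$.*

We are ready for the main result.

**Theorem 1.** *Let Assumption A hold and let $\bar\gamma(\ell+\sqrt{M\varepsilon})\le\kappa/12$. From any $x_0$, Algorithm 1 returns a point with gradient norm at most $3\varepsilon$. The number of attempts is at most*

$$1280\,\frac{\Delta}{\bar\gamma\varepsilon^2}+2\log_2(1+\bar\gamma\Lambda_{x_0})+2.$$

*Proof.* An attempt that passes the cap satisfies

$$\gamma\ell+M\gamma^2\delta\le\bar\gamma\ell+M\bar\gamma^2\varepsilon\le\kappa/12,\tag{13}$$

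so it is admissible. Lemma 2 gives the claim on the returned point. Each iteration is finite, because for large $j$ the cap holds and $d\le6$.

Consider the first $N$ iterations. A subscript $k$ refers to the successful attempt of iteration $k$. We distinguish three types of iterations.

- An iteration is *direct* if its first attempt succeeds.
- It is *capped* if its last failed attempt violated the cap.
- It is *rejected* if its last failed attempt passed the cap but gave no acceptable step.

If iteration $0$ is direct, then it ends the run and there is nothing to prove. So assume that it is not. A direct iteration then has $j_k=j_{k-1}-1$. In the other two types, $j_k\ge1$ and the last failed attempt used $2\gamma_k$.

*Capped iterations are paid for by the decrease in $f$.* Since $\bar\delta$ is nonincreasing in $\gamma$, its value at $2\gamma_k$ is at most $\sqrt2\,\delta_k$. By (13), the pair $(x_k,2\gamma_k)$ is therefore admissible, and its value of $\delta$ is at most $2\delta_k$. This value exceeded $4^{j_k-1}\varepsilon$, so $\delta_k\ge4^{j_k}\varepsilon/8$. Hence

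$$f(x_k)-f(x_{k+1})\ge\frac{\gamma_k\delta_k^2}{10}\ge\frac{8^{j_k}\bar\gamma\varepsilon^2}{640}\ge\frac{2^{j_k}\bar\gamma\varepsilon^2}{160}.$$

Summing, we obtain

$$S:=\sum_{k<N\text{ capped}}2^{j_k}\le160\,\frac{f(x_0)-f(x_N)}{\bar\gamma\varepsilon^2}.\tag{14}$$

*A rejected iteration ends on the wall.* Call iteration $k$ *aligned* if $Z_k\ge3$ and $d(x_{k+1},\gamma_k)\le1.6$. In a rejected iteration, Lemma 3 applied at $2\gamma_k$ gives $q_k>0.4$ and $Z_k\ge d_k>3$. If $s_k=s^0$, then $q_k<1$ and Lemma 4(ii) applies. If $s_k=s^1$, then $q_k>0.8$ and Lemma 4(i) applies. Thus every rejected iteration is aligned.

*Alignment persists.* Let iteration $k$ be aligned. Every attempt of iteration $k+1$ has $\gamma\le2\gamma_k$, and hence $d\le3.2$. By Lemma 3, iteration $k+1$ is not rejected. If $Z_{k+1}\ge5.8$, then

$$q_{k+1}=\frac{(Z_{k+1}-d_{k+1})^2}{Z_{k+1}}\ge\frac{2.6^2}{5.8}>1.$$

In that case the accepted step is $s^1$, and iteration $k+1$ is aligned by Lemma 4(i). If iteration $k+1$ is direct, then indeed $Z_{k+1}\ge2(3-0.1)=5.8$. Consequently, iteration $k+1$ is either aligned, or capped with $Z_{k+1}<5.8$.

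*Rejected iterations are paid for by capped ones.* Lemma 4 gives, for every iteration $t$,

$$\bar\gamma\Lambda_{x_{t+1}}\le\bar\gamma\Lambda_{x_t}+0.1\cdot2^{j_t}.\tag{15}$$

Let $k'<k$ be consecutive rejected iterations, and let $S_k$ be the part of $S$ that comes from iterations between them. Iteration $k'$ is aligned and iteration $k-1$ is not. Hence some capped iteration $i\in(k',k)$ has $Z_i<5.8$. Each direct iteration halves $2^{j_t}$, so $\sum_{t=i}^{k-1}2^{j_t}\le2S_k$. Using $Z_k\ge3$ and (15), we get

$$3\cdot2^{j_k}\le\bar\gamma\Lambda_{x_k}\le5.8\cdot2^{j_i}+0.2\,S_k\le6S_k.$$

Thus the sum of $2^{j_k}$ over all rejected iterations except the first is at most $2S$.

Let $j^*$ be the value of $j_k$ at the first rejected iteration, or $0$ if there is none. If there is one, the same argument started at $x_0$ gives $3\cdot2^{j^*}\le\bar\gamma\Lambda_{x_0}+0.2S$. In either case, $j^*\le\log_2(1+\bar\gamma\Lambda_{x_0})+S$.

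*Counting.* A capped or rejected iteration $k$ uses at most $1+j_k$ attempts. It is followed by at most $j_k$ consecutive direct iterations, which use one attempt each. Since $1+j\le2^j$, we obtain

$$N\le3S+1+j^*,\tag{16}$$

and the number of attempts is at most $2(3S+1+j^*)$. Together with (14), this bounds $N$ and proves the theorem. ∎

Choosing $\bar\gamma$ as large as the theorem allows gives the bound stated in the introduction. Assumption A covers every function with an $\ell$-Lipschitz gradient, by taking $\Lambda_x=0$. On these functions, every method needs $\Omega(\ell\Delta/\varepsilon^2)$ evaluations in the worst case over all dimensions (Carmon et al., 2020). Thus, when $M\varepsilon\le\ell^2$, Theorem 1 is optimal up to a constant factor and the additive logarithm.

For the curved valley in Example 3 and $\varepsilon\le1$, the theorem gives $O(K^{1/2}\varepsilon^{-2})$ evaluations. The usual bound for gradient descent is $O(K\varepsilon^{-2})$. Even if the Hessian is $O(K)$-Lipschitz, the bound of Li and Lin (2023) is $O(K^{3/4}\varepsilon^{-7/4})$, which is larger when $K\gg1/\varepsilon$.

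### 2.3 Relationship with the Original Strategy.

The restart serves only to reach the wall. From a point on the wall, the original strategy is fast without any change.

**Theorem 2.** *Let Assumption A hold and let $\gamma\big(\ell+(M^2\Delta)^{1/3}\big)\le\kappa/12$. Suppose that $\gamma\Lambda_x\ge6$ on $\mathcal L$ and that $d(x_0,\gamma)\le3$. Then every iteration of the original strategy rejects $s^0$ and accepts $s^1$, and*

$$\min_{k<N}\|\nabla f(\tilde x_k)\|^2\le\frac{90\,\Delta}{\gamma N}.$$

*Proof.* We first show that $(x,\gamma)$ is admissible whenever $x\in\mathcal L$ and $d(x,\gamma)\le3$. Let $\chi(t)$ be the left side of the admissibility condition at $(x,t)$. It is continuous and tends to $0$ as $t\to0$. If $\chi(\gamma)>\kappa$, then $\chi(t)=\kappa$ for some $t<\gamma$. Since $d(x,t)\le3$, Lemma 3 shows that $s^1$ is acceptable at $(x,t)$, and so $t\delta^2\le10\Delta$. This gives $\chi(t)\le t\ell+Mt^{3/2}\sqrt{10\Delta}<\kappa$, a contradiction.

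Now $Z\ge6$ and $d\le3$ imply $q=(Z-d)^2/Z\ge3/2$. By Lemma 3, $s^0$ is rejected and $s^1$ is accepted. By Lemma 4(i), the next iterate has $d\le1.6$. Induction gives $\sum_k\gamma\delta_k^2\le10\Delta$, and Lemma 2 completes the proof. ∎

The same lemmas apply to SMB with exact gradients and one parameter group. That method takes $s^0$ if it is acceptable, and otherwise takes $s^1$ without a test.

**Corollary 1.** *Let $f$ be as in Example 1 and let $\gamma\ell\le\kappa$. For every $\Lambda$ and every starting point, at most one step of SMB violates (2), and $\nabla f(x_k)\to0$.*

*Proof.* Assumption A holds on all of $\mathbb R^n$ with a constant matrix and $M=0$. Hence the lemmas hold at every nonstationary point. If $Z\le6$, then $d\le6$ and $s^1$ is always acceptable. If $Z>6$, the first corrected step has $q>0.8$ and leads to $d\le1.6$. The induction in Theorem 2 then shows that all later steps are acceptable. Thus $\sum_k\delta_k^2<\infty$. Finally, (6) gives $\|g_k\|^2\le(1+2\gamma(\Lambda+\ell))\,\delta_k^2$. ∎

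## 3. Comparison with Line Search.

In this section we show that the gain over backtracking is real, and that the condition on $x_0$ in Theorem 2 cannot be dropped. One family of planar functions serves both purposes.

Fix $\ell,\varepsilon>0$, and set $b=4\varepsilon$ and $\gamma=\kappa/(12\ell)$. For $X\ge b/\ell$, let

$$f(\xi)=\tfrac\Lambda2\xi_1^2+h(\xi_2),\qquad h'(t)=\min\big\{0,\,-b+\ell\max\{t-X,0\}\big\}.$$

This is an instance of Example 1. On the half-plane $\xi_2\le X$ the gradient is $(\Lambda\xi_1,-b)$, so its norm exceeds $3\varepsilon$. By *backtracking* we mean that the step $-2\gamma g$ is halved until (2) holds.

**Theorem 3.** *Consider the task of finding a point with gradient norm at most $3\varepsilon$.*

*(a) Let $\gamma\Lambda=2^i/3$ for an integer $i\ge5$, and let $x_0=(b\sqrt{\gamma/\Lambda},\,0)$. The original strategy needs $O(\ell\Delta/\varepsilon^2)$ evaluations, whereas backtracking needs $\Omega(\Lambda\Delta/\varepsilon^2)$ iterations.*

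*(b) For every sufficiently large $\gamma\Lambda$, there is a starting point from which the original strategy needs $\Omega(\Lambda\Delta/\varepsilon^2)$ iterations.*

*Proof.* The starting points below have $\xi_2=0$ and $bX\le\Delta\le2bX$. While the iterate has $\xi_2\le X/2$, all trial steps have second component at most $6\gamma b\le X/2$, so $h$ acts as a linear function. For the lower bounds, it therefore suffices to show that each iteration increases $\xi_2$ by $O(b/\Lambda)$. In this proof, subscripts on $g$ and $s$ denote components.

(a) At $x_0$ we have $\tan^2\theta=1/Z$, and so $d\le1/2$. Theorem 2 gives the upper bound.

A backtracking step $-tg$ is acceptable exactly when $t\Lambda c^2\le1.8$. The possible values of $t\Lambda$ are powers of two divided by three, so the accepted value is at least $4/3$. We claim that $|g_1|\ge b/3$ throughout. If $c^2\le0.675$, then the accepted value is at least $8/3$, and $|g_1|$ grows. Otherwise $|g_1|>b$, and the step multiplies $|g_1|$ by $|1-t\Lambda|\ge1/3$. This proves the claim. Hence $c^2\ge1/10$, and $\xi_2$ increases by $tb\le18b/\Lambda$.

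(b) Write $\nu(\varphi):=(\sin\varphi,\cos\varphi)$. For $\theta\in[\pi/8,\pi/6]$, start at $(b\cot\theta/\Lambda,\,0)$, so that $-u=\nu(\theta-\pi/2)$.

Suppose that $\hat s^t=\nu(\varphi)$ with $0<|\varphi|<\pi/2$. Then $y^t=(\Lambda s^t_1,0)$, and $\Pi_-$ projects onto $\nu(\varphi')$, where $\varphi'=\varphi/2-(\pi/4)\operatorname{sign}\varphi$. By (4),

$$s^{t+1}=\tfrac12\|s^t\|\sin(\theta-\varphi')\,\nu(\varphi')+\Pi_+s^{t+1},\qquad \|\Pi_+s^{t+1}\|\le\frac{\|g\|}{2\Lambda|\sin\varphi|}.\tag{17}$$

Let $\gamma\Lambda\to\infty$. The vectors $s^t/(\gamma b)$ for $t\le3$ are continuous in $\theta$, and by (17) they converge uniformly on $[\pi/8,\pi/6]$. The successive limiting angles are

$$\varphi_0=\theta-\frac\pi2,\qquad\varphi_1=\frac\theta2,\qquad\varphi_2=\frac{\theta-\pi}4,\qquad\varphi_3=\frac{\theta+\pi}8.$$

The factors $\sin(\theta-\varphi_1)$ and $\sin(\theta-\varphi_2)$ are positive and bounded away from zero. Hence $s^0$, $s^1$ and $s^2$ have first components of order $\gamma b$. For each of them, $\Lambda s_1^2/2$ is of order $\gamma^2\Lambda b^2$ while $|g^\top s|=O(\gamma b^2)$, so all three are rejected.

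The third factor is $\sin((7\theta-\pi)/8)$, which changes sign at $\theta=\pi/7$. By the intermediate value theorem, for every large $\gamma\Lambda$ there is a $\theta$ for which $s^3=(0,\beta)$. Here $\beta>0$, because (4) gives $g^\top s^3<0$. This step is accepted, since $f$ is linear along it.

The range of the corresponding $\Pi_+$ tends to the line spanned by $\nu(\varphi_3-\pi/2)$, whose second component is bounded away from zero. So (17) gives $\beta=O(b/\Lambda)$. The gradient is unchanged, and the same iteration repeats. ∎

From the starting point in (b), Algorithm 1 with $\bar\gamma=\gamma$ needs only $O(\ell\Delta/\varepsilon^2+\log(\Lambda/\ell))$ evaluations, by Theorem 1.

## 4. Implementation without Problem Constants.

An attempt of Algorithm 1 needs only the inner products $g^\top g$, $g^\top y^0$ and $(y^0)^\top y^0$, so it parallelizes as the original strategy does. The constants $\ell$, $M$ and $\kappa$ enter only through the choice of $\bar\gamma$, which can be automated.

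Start with any $\bar\gamma_0>0$ and run Algorithm 1 in *stages*. By (14) and (16), if $\bar\gamma$ satisfies the condition of Theorem 1, then after $N$ iterations of a stage

$$N\le480\,\frac{f(x_0)-f(x_N)}{\bar\gamma\varepsilon^2}+1+\max_{k<N}j_k,\tag{18}$$

where indices are counted within the stage. Every term in (18) is observable. If (18) fails, or if the returned point has gradient norm above $3\varepsilon$, we halve $\bar\gamma$ and start a new stage from the last accepted iterate.

**Corollary 2.** *Let Assumption A hold, and let $\nabla f$ be $L$-Lipschitz. Set $\ell_\varepsilon:=\ell+\sqrt{M\varepsilon}$ and $J:=\log(2+\bar\gamma_0L+L\Delta/\varepsilon^2)$. The staged method finds a point with gradient norm at most $3\varepsilon$ within*

$$O\Big(\big(\ell_\varepsilon+\bar\gamma_0^{-1}\big)\frac{\Delta}{\varepsilon^2}+J\log(2+\bar\gamma_0\ell_\varepsilon)\Big)$$

*evaluations.*

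*Proof.* The method is monotone, so Assumption A remains valid in every stage. A stage with $\bar\gamma\ell_\varepsilon\le\kappa/12$ is never abandoned. Hence there are $O(\log(2+\bar\gamma_0\ell_\varepsilon))$ stages, and $1/\bar\gamma=O(\ell_\varepsilon+\bar\gamma_0^{-1})$ in all of them.

An attempt succeeds whenever $\gamma L\le0.9$ and $4^j\varepsilon\ge\sqrt{2L\Delta}$, since $\delta\le\|g\|\le\sqrt{2L\Delta}$. Thus $j=O(J)$ throughout. A stage with $N$ iterations uses at most $2N+\max_kj_k$ attempts, and (18) holds before its last iteration. Summing over the stages gives the result. ∎

## 5. Conclusion and Future Research.

We have shown that the change of direction in the strategy of Öztoprak and Birbil has a provable effect. In a valley with one stiff eigenvalue, a single correction moves the iterate to the wall and keeps it there. The step length is then limited only by the remaining curvature and by the variation of the stiff part. Restarting after a failed correction makes this behavior global.

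Our study is theoretical, and we have not optimized the constants. Several questions remain open. The slow starting point in Theorem 3(b) is special, and we do not know how often the original strategy is slow near the floor. We also do not know whether a few modified corrections can remove several distinct stiff eigenvalues. Finally, Corollary 1 suggests a reason for the robustness of SMB, but it does not cover sampled gradients.

## Appendix A. Omitted Proofs.

**Proof of Lemma 1.** By (10),

$$\bar r=\frac{\tau}{1+2\tau}\cdot\frac{c(d-1)^2}{2(1+cd)}\le\frac{(d-1)^2}{4(1+d)},$$

which is at most $25/28$ on $[0,6]$. For the second claim, we consider three cases.

Suppose that $p\le1$. Concavity of $\Phi$ gives $\bar d\le d/p^2$. By (11), $p$ is a weighted mean of $1-d+d^2\ge\max\{3/4,d\}$ and $(1+d)/2\ge\sqrt d$. Hence $p^2\ge3d/4$ and $\bar d\le4/3$.

Suppose that $p\ge1$ and $d\le3/2$. Then $\bar d\le d\le3/2$.

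Finally, suppose that $d>3/2$. Then $q=\tau^2/(\tau+d)\ge3/4$ forces $\tau\ge3/2$. Thus $Z\ge d+3/2$, and (11) gives $\tau p\ge Z-d+\frac38Z(d-1)$. It follows that

$$\tau p-\tfrac13\big(d+\tfrac32\big)\big(Z-\tfrac32\big)\ge\frac{Z(d+3)}{24}-\frac d2+\frac34\ge\frac{d^2-7.5d+22.5}{24}>0.$$

Since $\frac13(d+\frac32)\ge\sqrt{2d/3}$, we obtain

$$\frac{\tan^2\theta}{p^2}=\frac{d(2Z-d)}{(\tau p)^2}\le\frac{\frac32\,(2Z-\frac32)}{(Z-\frac32)^2}.$$

The right side is the squared tangent of the angle with cosine $1-3/(2Z)$. Therefore $\bar d\le3/2$. ∎

**Proof of Lemma 2.** Let $m:=\min\{\omega,\bar\omega\}$ and $T:=1+2\max\{\|v\|,\tau\}$. By (6), $1/T\le m^2\le1$. Admissibility gives

$$\|e\|\le E\le2\kappa/m\le2\kappa\sqrt T.$$

Hence both $1+2\|v\|$ and $1+2\tau$ lie in $[T/2,T]$. From $w=(u+\psi)/2$ we have the identity

$$(1+2\|v\|)(w-\bar w)=-e-(\|v\|-\tau)\,\bar\psi.\tag{19}$$

Since $\|\bar\psi\|\le1$, this yields $\|w-\bar w\|\le4E/T\le8\kappa m$.

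We next bound $P(w-\bar w)$. If $M=0$, then $E\le\kappa$, and the claim follows from $\|w-\bar w\|\le4E/T$. If $\tau\le1$, it follows from $\|w-\bar w\|\le8\kappa$. In the remaining case, $P=aa^\top$ and $\tau>1$. Using $a^\top\bar\psi=-1+(1+c)/(1+2\tau)$ in (19), we get

$$(1+2\|v\|)\,a^\top(w-\bar w)=\big(\|v\|-\tau-a^\top e\big)-(\|v\|-\tau)\,\frac{1+c}{1+2\tau}.$$

We have $a^\top v\le\|v\|\le(\|v\|^2+\tau^2)/(2\tau)$. So the first term lies between $0$ and $\|e\|^2/(2\tau)\le12\kappa^2$. The second term has absolute value at most $4E/T\le8\kappa$. This proves the bound on $P(w-\bar w)$.

By (10), $1/(1+2\tau)\le\bar\omega^2$ and $\sin^2\theta\le2(1-c)\le4\bar\omega^2$. Thus

$$|\omega^2-\bar\omega^2|=|u^\top(w-\bar w)|\le\|P(w-\bar w)\|+\sin\theta\,\|w-\bar w\|=O(\kappa\bar\omega^2).$$

This proves the estimate for $\omega$, and it shows that $E=O(\kappa/\bar\omega)$. Since $(2+2\tau c)(1+\tau(1-c))\ge1+2\tau$, we have $1/\bar\omega\le1/\bar\omega^2\le2+2q$. The bound on $E$ follows.

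Finally, (7) shows that $\nabla f(\tilde x)/\|g\|$ lies within $2E/(1+\|v\|)$ of the vector

$$u-\frac{v}{1+\|v\|}=\frac{1+2\|v\|}{1+\|v\|}\,w.$$

By (6), its norm is at most $2\omega+4E\omega^2=(2+O(\kappa))\,\omega\le3\omega$. ∎

**Proof of Lemma 4.** By (9), $\gamma\|A_{x^+}-A_x\|\le2\gamma\ell+M\gamma\|x^+-x\|$. For the step $s^1$, this is $O(\kappa)$ by (12). For the step $s^0$ with $q\le1$, it is at most $2E=O(\kappa)$. This proves the claim on $Z$.

Let $g^+:=\nabla f(x^+)/\|g\|$. The misalignment of a unit vector $u'$ with respect to a matrix $A$ equals $\gamma(\|A\|-\|Au'\|)$. Replacing $A_{x^+}$ by $A_x$ therefore changes it by $O(\kappa)$. With $P=P_x$, it suffices to prove that $Pg^+\ne0$ and

$$Z\,\Phi(t^+)^2\le\tfrac32+O(\kappa),\qquad t^+:=\frac{\|(I-P)g^+\|}{\|Pg^+\|}.$$

(i) By (7) and (12), $g^+=u-ZPw+e'$ with $\|e'\|=O(\kappa\bar\omega)$. Lemma 2 and $Z/(1+2\tau)\le1/(2c)$ give

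$$\|Pg^+\|\ge cp-O(\kappa/c),\qquad\|(I-P)g^+\|\le\sin\theta+O(\kappa\bar\omega).$$

Since $\tau\ge q\ge3/4$, relation (11) gives $p\ge0.3(1+d)$. We also have $c^2(1+d)=c^2+q(1-c)\ge0.6$. Combining these inequalities with (10), we obtain

$$c^2p\ge0.18,\qquad(cp)^2\ge0.054\,(1+d),\qquad Z\bar\omega^2\le\frac1{2c}+\frac d2\le2(1+d).$$

Therefore $\|Pg^+\|\ge(1-O(\kappa))\,cp>0$ and $\bar\omega/(cp)=O(Z^{-1/2})$. Thus

$$t^+\le(1+O(\kappa))\big(p^{-1}\tan\theta+O(\kappa Z^{-1/2})\big).$$

The concavity of $\Phi$ and the bound on $\Phi'$ now give $\sqrt Z\,\Phi(t^+)\le(1+O(\kappa))\big(\sqrt{\bar d}+O(\kappa)\big)$. Lemma 1 completes this case.

(ii) Here $g^+=u-2\tau a-2e$ with $\|e\|=O(\kappa)$. Since $c\le\tau/3$ and $\tau=\sqrt{Zq}\ge\sqrt{0.4Z}$, we have

$$\|Pg^+\|\ge\tfrac53\sqrt{0.4Z}-O(\kappa)\ge\sqrt Z,\qquad\|(I-P)g^+\|\le1+O(\kappa).$$

Hence $Z\Phi(t^+)^2\le Z(t^+)^2/2\le1/2+O(\kappa)$. ∎
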